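# A Square-Root Law for Trust Screening in Mobile Decentralized Federated Learning under Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-aware decentralized federated learning (DFL) uses reputations and signed topology claims to keep poisoned updates out of the aggregate. Its convergence guarantees treat the surviving Byzantine weight as given. We determine how small a trust layer can make that weight. Suppose that $N$ mobile clients meet in random pairs, exchange $b$ bits of control traffic per contact, and recognize poison only after using it. We prove that for $\Omega(\sqrt{N/(b+\log N)})$ rounds, every protocol admits poisoners almost as often as honest peers. The bound allows arbitrary coding, memory, trusted setup and cryptography. Its adversary omits its true contacts and presents a fabricated history that no check can reliably detect. We match the bound up to logarithmic factors, for every Byzantine fraction below one, when victims can prove misconduct. Each honest client then admits $\widetilde O(\sqrt{N/b})$ poisoned updates over the whole run, whereas first-hand reputation needs $\Omega(N)$ rounds to take effect. When misconduct cannot be proved and witnesses may lie, a second protocol, with exponential local computation, screens after $\widetilde O(\sqrt N)$ rounds using polylogarithmic messages.

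## I. Introduction

Federated learning trains models on data that stay on their owners' devices. In its decentralized form there is no server to vet the participants, so each device must choose whose updates to use. Some poison can be recognized by inspection. The rest becomes apparent only after it has done harm, and the usual defense against it is to remember who misbehaved.

The DMTT protocol of Vaishnav et al. [1] builds such a memory for mobile networks from signed topology claims, witnesses and Beta reputations. Its analysis bounds the learning error in terms of the Byzantine weight $\delta_{\max}$ that survives screening, and its main theorem assumes $\delta_{\max}=0$. Its experiments reach that value against an adversary that adds large noise and leaves even its current contact out of its topology claims. How much Byzantine weight a trust layer can remove against a careful adversary is left open.

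Mobility makes this question hard. In a large population almost every contact is with a stranger, and the evidence about that stranger is held by its earlier victims, who have moved on. Gossip spreads one warning quickly, but there are $\Theta(N)$ warnings to spread. A client could carry its own record, but a poisoner would edit it.

We show that the best possible trust layer takes about $\sqrt{N/b}$ rounds to take effect (Table I).

**Table I. Rounds needed to separate poisoners from honest peers, up to logarithmic factors**

| Trust layer | Rounds | Result |
|---|---|---|
| First-hand reputation | at least $N$ | Remark 2 |
| Gossiped scores or blacklists | at least $N/b$ | Remark 2 |
| Any protocol | at least $\sqrt{N/b}$ | Theorem 1 |
| Vouchers (provable misconduct) | $\sqrt{N/b}$ | Theorem 2 |
| Secret witnesses (no proofs, polylogarithmic $b$) | $\sqrt N$ | Theorem 3 |

*Contributions.*

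1. **A lower bound for all trust layers.** A black-box omission attack defeats every protocol for $\Omega(\sqrt{N/(b+\log N)})$ rounds, even if verdicts arrive during the contact. If they arrive afterwards, the adversary does not need to lie at all.
2. **A decoupling inequality for random encounters.** A typical client's true partners are indistinguishable from independently sampled strangers, even though each partner's state may depend on the entire past, including that client's own messages.
3. **A matching protocol under a Byzantine majority.** A polynomial-time protocol gives every honest client a deterministic cap on the poison it admits.
4. **Screening with unverifiable witnesses.** The $\sqrt N$ time scale remains attainable when no accusation can be checked.

## II. Related Work

*Reputation in mobile networks and DFL.* Beta reputations [2], and schemes that combine them with second-hand reports [3], are the basis of [1]. Recent systems use reputation for DFL [4] and for consensus among fixed neighbors [5]. For adversarial populations, Awerbuch and Kleinberg [6] and Christiano [7] prove regret guarantees. Christiano's result is the closest to ours. With a constant honest fraction, his cost per user is independent of $N$, but he assumes unlimited broadcast. Theorem 1 shows that this independence is impossible with bounded contacts.

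*Dissemination under random encounters.* Neely and Modiano [8] established delay–throughput tradeoffs for packet forwarding under i.i.d. mobility, including the $\sqrt N$ delay of two-hop relaying. Ying, Yang and Srikant [9] studied coding at the sources, and Kempe and Kleinberg [10] proved limitations of uniform gossip. A trust protocol need not forward identifiable packets. It may use sketches, accumulators or recursive proofs, so counting copies of a warning does not bound its power. We know of no earlier lower bound for screening that covers such protocols.

*Borrowed tools.* Our protocols use randomly assigned record keepers [11], short-lived certificates [12], proofs of misbehavior [13], loss limits for advisers [14] and secret lotteries [15]. The lower bound uses a negative variance term in the spirit of offset Rademacher complexity [16]. It also uses a permanent inequality of Carlen, Lieb and Loss [17], and the comparison of matchings with permutations found in [18].

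## III. Problem Formulation

### A. System and Communication Model

The clients are $[N]=\{1,\dots,N\}$, with $N\ge8$ even, and their identities are authenticated. In round $t\le T$, client $j$ meets $\mu_t(j)$. Here $\mu_1,\mu_2,\dots$ are independent uniform perfect matchings, independent of the protocol's setup. Each client is told only its own partner.

This is the fast-mobility, sparse-contact idealization of [1]. When the random-walk step is uniform on the torus, any label-blind rule that pairs off all clients produces such matchings.

Two clients in contact hold an interactive conversation of at most $b$ bits. Memory and computation are unrestricted, and a trusted setup may distribute arbitrary keys and random strings. We write
$$b_*=b+\lceil\log_2N\rceil+2 .$$

### B. Updates and Verdicts

Each side also hands over a model update, which is either *sound* or *poisoned*. Honest clients send sound updates. The receiver privately *admits* or *refuses* the update. If it admits, it learns after the contact which kind it received. We call this bit the *verdict*.

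The trust layer sees nothing else of the update. We are thus modeling the poison that content filters miss, which is the poison for which reputation is needed.

### C. Adversary Model

The adversary chooses the Byzantine set before the setup, leaving $h\ge\max\{\alpha N,2\}$ honest clients. It coordinates the Byzantine clients out of band and reads all control traffic. It does not see future matchings or the private coins, keys and decisions of honest clients.

### D. Optimization Problem

The *damage* $D$ is the expected number of poisoned updates admitted per honest client over the $T$ rounds. If each admitted update gets aggregation weight $w$, the average surviving Byzantine weight is $wD/T$.

The *refusal rate* $\rho_t$ is the expected number of honest clients that refuse an honest partner in round $t$, divided by the expected number $h(h-1)/(N-1)$ that meet one. Training alone gives $D=0$ and $\rho_t=1$.

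Let $D^\star$ be the infimum of the worst-case damage over protocols that guarantee $\rho_t\le\varepsilon$ in every round against every adversary.

## IV. The Voucher and Witness Protocols

Both protocols run in *epochs* of $\tau$ rounds, where
$$L=\lceil(32/\alpha)\ln(NT)\rceil,\qquad 3L\le\tau\le N,\qquad 3\mid\tau .$$
An *item* consists of a constant number of identities, counters and signatures, and takes at most $\kappa\ge\log_2(NT)$ bits.

### A. Courier Service

Items about client $j$ travel in *file* $j$. The setup publicly makes each client a *carrier* of each file, independently with probability $p=3L/\tau$.

In each epoch a client is also *attached* to at most $A$ files. These include its own file and the files of its partners from the previous epoch. Attachments do not depend on the carrier sets or on the current and future epochs' matchings. Put $M=\lceil6(Np^2+2Ap)\rceil+L$.

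**Algorithm 1: Courier service**

1. At the start of an epoch, empty all files and insert the items you are posting.
2. In a contact, file $j$ *qualifies* if one party carries it and the other carries it or is attached to it.
3. If at most $M$ files qualify, exchange their contents. Otherwise exchange nothing.
4. Keep each valid item for which its file has room.

The parties find the qualifying files by naming the attached files that the other carries, stopping if there are more than $M$. If a file holds at most $s$ items, a contact costs $O(Ms\kappa)$ bits.

### B. Vouchers

This protocol is for the case in which a victim obtains a proof of the poisoning (Assumption 2 below). Split the clients into
$$G=\lceil24\tau/(\alpha^2\varepsilon)\rceil$$
groups of size at most $2N/G$, where we suppose $G\le N$.

Each group has $L$ *seats*. The setup draws $L$ independent uniform injections $[G]\to[N]$, and the $\ell$-th one names the *issuer* in seat $\ell$ of each group. An issuer is attached to the files of its groups, so we take $A=1+\tau+2LN/G$. File $j$ has room for one proof against $j$ and for one next-epoch voucher from each seat of $j$'s group.

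**Algorithm 2: Voucher protocol, epoch $e$**

1. As an issuer, post a signed voucher "$j$ is clear for epoch $e+1$" for each member $j$ of your groups against whom you have seen no proof.
2. Post the proofs obtained from your own verdicts in epoch $e-1$.
3. Show every partner your vouchers for epoch $e$.
4. If $e=1$, admit everyone. Otherwise admit a partner exactly when it shows a valid voucher from a seat that you have not *struck*, and note one such seat.
5. If that update turns out to be poisoned, strike the noted seat permanently.

A client therefore keeps track of $GL$ seats instead of $N$ peers.

### C. Secret Witnesses

Without proofs, an issuer cannot tell an accusation from slander. The second protocol uses only favorable reports, and each client learns whose reports to count. Set $A=\tau+1$ and
$$R=\Big\lceil\frac1{\alpha\varepsilon^2}\Big\rceil,\qquad \tau=3\Big\lceil\frac{5LR^{3/2}\sqrt N}{\varepsilon^3}\Big\rceil,\qquad q=\frac{200R^2L^2}{\tau}. \tag{1}$$

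For each epoch, the setup privately gives each client a signed *ticket*, independently with probability $q$. Ticket holders are that epoch's *witnesses*.

In every contact, each side hands over a signed *receipt* naming the round and both parties. An *endorsement* of $j$ by $i$ consists of $j$'s receipt naming $i$, together with $i$'s ticket for that epoch and $i$'s endorsing signature. File $j$ has room for $2q\tau$ endorsements from the previous epoch, at most one per round.

The *window* of epoch $e$ is $\{e-R-1,\dots,e-2\}$. During epoch $e$, a client numbers the (epoch, witness) pairs of the window in the order in which it first sees them, up to $n=\lfloor2qNR\rfloor$. A *rule* is a pair $(U,\theta)$ with $U\subseteq[n]$ and $\theta\in\{0,\dots,R\tau\}$. It admits a partner that shows endorsements from $U$ for at least $\theta$ distinct rounds. A rule loses $1$ for admitting poison and $\varepsilon$ for refusing a sound update.

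**Algorithm 3: Witness protocol, epoch $e$**

1. If you were a witness in epoch $e-1$, post an endorsement for each contact of that epoch that gave you a receipt and a sound update.
2. Show every partner your endorsements from the window.
3. If $e\le R+1$, admit everyone. Otherwise restart exponential weights over the rules, and in each round follow a rule drawn from the current weights.
4. In each round, with probability $\varepsilon$, admit regardless and charge every rule its loss divided by $\varepsilon$. In the other rounds charge nothing.
5. If you are a witness in epoch $e$, admit everyone. This does not affect the weights.

## V. Screening Analysis and Byzantine Bounds

The results are stated here and proved in the appendix.

### A. Main theorem: no protocol screens early

For the lower bound we allow the protocol more than Section III does. In the *generous model*, a client gets its verdict immediately after deciding, even if it refused. A poisoned verdict comes with a proof, and the conversation may then continue. Endorsements can therefore be handed over on the spot. We take a protocol's code to be defined on every sequence of inputs.

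**The forged-history attack.** Each client is a *poisoner* independently with probability $\beta$. The adversary also draws independent uniform clients $w^t_s$ for $1\le s<t\le T$ and corrupts them as *accomplices*. All non-poisoners, including accomplices, follow the protocol.

In round $t$, poisoner $j$ discards its real past. For $s=1,\dots,t-1$ it simulates a round-$s$ contact in which it gives a sound update to a copy of $w_s^t$, taken as that client entered round $s$. It then meets its real partner, runs the honest code from the simulated history, and sends poison. The attack only runs the protocol's code on the keys of corrupted clients.

Let $r^0_t$ be the probability that a non-poisoner refuses its round-$t$ partner, given that the partner is a non-poisoner, averaged over receivers. Let $r^1_t$ be the same probability given that the partner is a poisoner.

**Theorem 1 (No early screening).** *Let $0<\beta\le1/2$. For every protocol in the generous model, the forged-history attack ensures that, for all $t\le T$,*
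$$r^1_t\le r^0_t+\frac{80\,t}{\beta}\sqrt{\frac{b_*}{N}} .$$
*In the model of Section III, the same bound holds for the truthful attack, in which there are no accomplices and poisoners run the honest code on their real histories.*

**Corollary 1 (Unavoidable damage).** *Let $0<\alpha<1$, $\varepsilon\le1/2$ and $\beta=(1-\alpha)/4$. For $N$ large enough in terms of $\alpha$, even in the generous model,*
$$D^\star\ge\frac\beta5\min\Big\{T,\Big\lfloor\frac{\beta}{640}\sqrt{N/b_*}\Big\rfloor\Big\}.$$

*Remark 1 (Interpretation).* The omission attack of [1] is caught because the liar leaves out the client it is talking to. The forged-history attack keeps that client and replaces everything earlier. Theorem 1 says that no strengthening of the self-inclusion check catches it in time. The second part says that, with late verdicts, stopping false topology claims would not remove the barrier.

*Remark 2 (Conventional designs).* A client's round-$t$ partner is someone it has met before with probability less than $t/(N-1)$. First-hand reputation therefore needs $\Omega(N)$ rounds. If the decision depends only on the receiver's earlier contacts and the partner's identity, Appendix C gives $r_t^1-r_t^0=O(\beta^{-1}\sqrt{tb_*/N})$. Gossiped scores and blacklists therefore need $\Omega(N/b_*)$ rounds.

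### B. A matching upper bound

*Assumption 1: Ideal signatures.* Signatures of honest clients and of the setup cannot be forged.

*Assumption 2: Provable misconduct.* A poisoned verdict comes with a publicly checkable proof against the sender, of at most $\kappa$ bits. No proof can be produced against an honest client.

**Theorem 2 (Bounded damage under a Byzantine majority).** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold, $0<\varepsilon<1$ and $b\ge C\kappa L^2$. Then a polynomial-time protocol has $\rho_t\le\varepsilon$ for all $t\le T$, and in every execution each honest client admits at most*
$$O\bigg(\frac{L^2+L^{5/2}\sqrt{\kappa N/b}}{\alpha^2\varepsilon}\bigg)$$
*poisoned updates.*

Corollary 1 and Theorem 2 together give the following.

**Corollary 2 (Square-root law).** *Fix $0<\alpha<1$ and $0<\varepsilon\le1/2$, and let $\kappa$ and $\log T$ be polylogarithmic in $N$. Under Assumptions 1 and 2 there is $c=c(\alpha)>0$ such that, for $C\kappa L^2\le b\le cN$,*
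$$D^\star=\widetilde\Theta\big(\min\{T,\sqrt{N/b}\,\}\big).$$

For a constant aggregation weight, the optimal average Byzantine weight is thus $\widetilde\Theta(\min\{1,\sqrt{N/b}/T\})$. Its order does not change when the Byzantine clients become a majority.

### C. Screening without proofs

**Theorem 3 (Unverifiable witnesses).** *Suppose that Assumption 1 holds and $0<\varepsilon\le1/2$. There is a protocol with $b=O(\kappa L^3\alpha^{-3}\varepsilon^{-6})$ such that, against every adversary,*
$$D\le6\varepsilon T+O\big(L\sqrt N\,\alpha^{-5/2}\varepsilon^{-8}\big),$$
*and the expected number of sound updates admitted per honest client is at least $\big(\frac{h-1}{N-1}-5\varepsilon\big)T$.*

*Remark 3 (Scope).* A client that knew the honest set and admitted exactly its members would collect $\frac{h-1}{N-1}T$ sound updates in expectation. Theorem 3 nearly matches this, counting sound updates from any sender. For small fixed $\varepsilon$, Theorem 1 shows that the $\sqrt N$ term is necessary at this bandwidth, up to logarithmic factors. The protocol maintains $\exp(\widetilde O(\sqrt N))$ weights, so it shows what the communication permits and is not a practical algorithm.

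## VI. Conclusions and Future Work

Among $N$ randomly mixing clients, screening by reputation costs about $\sqrt{N/b}$ poisoned updates per client. No use of signatures, witnesses or topology checks avoids this cost, and with provable misconduct it is attainable against any constant Byzantine fraction. In this setting, the perfect screening assumed in convergence analyses cannot come from the trust layer alone.

We have not determined whether Theorem 3 can be achieved in polynomial time, or whether it improves to $\sqrt{N/b}$ for large $b$. The results also concern independent encounters only. Slow motion, the freedom to choose partners, or a contact schedule known to all clients may change the answer.

## Appendix

Appendices A–D prove the lower bound, and Appendices E–G prove the upper bounds. We write $\operatorname{avg}_u$ and $\operatorname{Var}_u$ for the mean and variance over a uniform $u\in[N]$.

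### A. Product inequality for a random matching

**Lemma 1.** *For a uniform perfect matching $\mu$ and functions $\varphi_1,\dots,\varphi_N:[N]\to[0,\infty)$,*
$$\mathbb E\prod_j\varphi_j(\mu(j))\le\sqrt N\prod_j\big(\operatorname{avg}_u\varphi_j(u)^4\big)^{1/4}.$$

*Proof.* Let $Z=\sum_\mu\prod_j\varphi_j(\mu(j))$ and $B_{uv}=\varphi_u(v)\varphi_v(u)$. The union of two matchings $\mu,\mu'$ consists of even cycles, where a shared edge counts as a 2-cycle. Orient each cycle so that its least vertex follows its $\mu$-edge. This maps ordered pairs of matchings injectively to permutations and preserves weights, so $Z^2\le\operatorname{perm}B$.

For a uniform permutation $\pi$, Cauchy–Schwarz gives
$$\frac{\operatorname{perm}B}{N!}=\mathbb E\Big[\prod_j\varphi_j(\pi(j))\prod_j\varphi_j(\pi^{-1}(j))\Big]\le\mathbb E\prod_j\varphi_j(\pi(j))^2 .$$
Theorem 1.1 of [17] states that $\mathbb E\prod_jf_j(\pi(j))\le\prod_j(\operatorname{avg}_uf_j(u)^2)^{1/2}$ for nonnegative $f_j$. Apply it with $f_j=\varphi_j^2$. The lemma follows because there are $(N-1)!!$ matchings and $N!/((N-1)!!)^2=N!!/(N-1)!!\le N$. ∎

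### B. Decoupling lemma

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ be a filtration in which $\mu_t$ is $\mathcal F_t$-measurable and is uniform given $\mathcal F_{t-1}$. Let $S^t_u$ be arbitrary $\mathcal F_{t-1}$-measurable elements of a finite set $\mathcal S$, and let $m\ge\ln\max\{|\mathcal S|,N\}$. Let $w_1,\dots,w_T$ be independent uniform clients, independent of $\mathcal F_T$. Define
$$V_j^t=(S^1_{\mu_1(j)},\dots,S^t_{\mu_t(j)}),\qquad W=(S^1_{w_1},\dots,S^T_{w_T}).$$

**Lemma 2 (Partners look like strangers).** *For every $\mathcal F_0$-measurable set $J\subseteq[N]$ and all deterministic functions $F_j:\mathcal S^T\to[0,1]$,*
$$\Big|\mathbb E\sum_{j\in J}\big(F_j(W)-F_j(V_j^T)\big)\Big|\le18\sqrt{NTm}.$$

The proof replaces true partners by strangers, working backwards in time. It averages over two strangers per round. Averaging halves a variance, and that saving pays for the fluctuation of the matching.

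*Proof.* Replacing $F_j$ by $1-F_j$ reverses the sign, so it suffices to prove the upper bound. Put $\lambda=9\sqrt{Tm/N}$. If $\lambda>1/2$, the claimed bound exceeds $N$ and is trivial. Otherwise let $\psi(y)=y+\lambda y^2$, which is 2-Lipschitz on $[0,1]$.

*Step 1: Scripts.* A *script* is a sequence $a=(a_1,a_1',\dots,a_T,a_T')\in\mathcal S^{2T}$. Given a script, define $f_{T,j}=F_j$ and
$$f_{t-1,j}(v)=\tfrac12f_{t,j}(v,a_t)+\tfrac12f_{t,j}(v,a_t'),\qquad v\in\mathcal S^{t-1}.$$
Thus $f_{t,j}$ depends only on the script entries with index greater than $t$. Set
$$g_{t,j}(u)=f_{t,j}(V_j^{t-1},S^t_u),\qquad \sigma_{t,j}^2=\operatorname{Var}_ug_{t,j}(u),$$
$$y_{t,j}(u)=\operatorname{avg}_{u'}\psi(g_{t,j}(u'))-\psi(g_{t,j}(u)),$$
$$\Xi(a)=\sum_{t=1}^T\sum_{j\in J}\Big(y_{t,j}(\mu_t(j))-\frac\lambda2\sigma^2_{t,j}\Big).$$

*Step 2: A fixed script.* For fixed $a$, the function $y_{t,j}$ is $\mathcal F_{t-1}$-measurable. It has mean zero, absolute value at most $2$, and mean square at most $4\sigma_{t,j}^2$. Let $\eta=\lambda/32$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
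$$\big(\operatorname{avg}_ue^{4\eta y_{t,j}(u)}\big)^{1/4}\le e^{16\eta^2\sigma_{t,j}^2}=e^{\eta\lambda\sigma_{t,j}^2/2}.$$
Apply Lemma 1 conditionally on $\mathcal F_{t-1}$, with $\varphi_j=e^{\eta y_{t,j}}$ for $j\in J$ and $\varphi_j=1$ otherwise. Iterating over $t$ gives $\mathbb Ee^{\eta\Xi(a)}\le N^{T/2}$. Summing over all scripts and using Jensen's inequality,
$$\mathbb E\max_a\Xi(a)\le\frac{2Tm+\frac T2\ln N}{\eta}\le\frac{80Tm}\lambda. \tag{2}$$

*Step 3: A sampled script.* Draw further independent uniform clients $w_t'$. Let $\hat a$ be the script with entries $S^t_{w_t}$ and $S^t_{w'_t}$, and use it in the definitions of Step 1.

Condition on $\mathcal F_T$ and on all $w_s,w'_s$ with $s>t$. Then $g_{t,j}$ is fixed, and
$$f_{t-1,j}(V_j^{t-1})=\tfrac12\big(g_{t,j}(w_t)+g_{t,j}(w_t')\big).$$
This variable has the same mean as $g_{t,j}$ and half its variance. The conditional expectation of $\psi(f_{t-1,j}(V_j^{t-1}))$ is therefore
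$$\operatorname{avg}_u\psi(g_{t,j}(u))-\tfrac\lambda2\sigma^2_{t,j}.$$
Also $g_{t,j}(\mu_t(j))=f_{t,j}(V_j^t)$. The sum defining $\Xi(\hat a)$ thus telescopes in expectation:
$$\mathbb E\,\Xi(\hat a)=\mathbb E\sum_{j\in J}\big(\psi(f_{0,j})-\psi(F_j(V^T_j))\big)\ge\mathbb E\sum_{j\in J}\big(f_{0,j}-F_j(V_j^T)\big)-\lambda N .$$

*Step 4: Conclusion.* The number $f_{0,j}$ is the average of $F_j$ over the $2^T$ ways of choosing one script entry per round. Given $\mathcal F_T$, each choice has the law of $W$. By (2), the quantity to be bounded is at most $\lambda N+80Tm/\lambda\le18\sqrt{NTm}$. ∎

### C. Proof of Theorem 1 (No early screening)

Let $X_j$ be $1$ if $j$ is a poisoner and $0$ otherwise. Fix the round $t$. Condition on the setup and on all private coins, which are independent of $X$, the accomplices and the matchings. The protocol is now deterministic. The adversary makes each poisoned update, and hence its proof, a fixed function of the round, the sender and the receiver.

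*Step 1: Short descriptors.* A *record* of a contact consists of the partner's identity, the conversation and the verdict. There are at most $2^{b_*}$ records.

Let the *descriptor* $S_u^s$ consist of $u$, $X_u$, and the list of $s-1$ records, real or forged, from which $u$ acts in round $s$. It determines how $u$ behaves in that round. For $s\le t$, all descriptors lie in a set $\mathcal S$ of size at most $4N\cdot2^{(t-1)b_*}\le2^{tb_*}$. We take $m=tb_*$ and put
$$\Gamma=\sqrt{Ntm}=t\sqrt{Nb_*}.$$

Define $F_j(z_1,\dots,z_t)$ as follows. Run the honest code of $j$, sending sound updates, against partners with descriptors $z_1,\dots,z_t$. Set $F_j=1$ if $z_t$ describes a non-poisoner other than $j$ that refuses $j$, and $F_j=0$ otherwise. An earlier descriptor that names $j$ itself or is malformed yields a fixed default record. The attack uses the same convention.

Let $K^0$ and $K^1$ be the expected numbers of non-poisoners and of poisoners, respectively, that are refused by a non-poisoner in round $t$. Then
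$$K^0=\mathbb E\sum_j(1-X_j)F_j(V_j^t).$$

*Step 2: Strangers know little about guilt.* For fixed $z\in\mathcal S^t$, Hoeffding's lemma shows that $\sum_j(X_j-\beta)F_j(z)$ is sub-Gaussian with variance proxy $N/4$. Its expected maximum over $z$ is at most $\sqrt{Ntm/2}\le\Gamma$. Since $X_j-\beta=(1-\beta)X_j-\beta(1-X_j)$, every random $W\in\mathcal S^t$ satisfies
$$(1-\beta)\,\mathbb E\sum_jX_jF_j(W)\le\beta\,\mathbb E\sum_j(1-X_j)F_j(W)+\Gamma. \tag{3}$$

*Step 3: The forged-history attack.* Replace the record list in each poisoner's round-$t$ descriptor by the empty list. This changes no value of any $F_j$. After this replacement, neither the descriptors nor the matchings through round $t$ depend on $w_1^t,\dots,w_{t-1}^t$.

We may therefore apply Lemma 2 with horizon $t$, with $w_s=w_s^t$ for $s<t$, and with a fresh $w_t$. Here $\mathcal F_0$ is generated by $X$ and the accomplices used before round $t$. Taking $J$ to be the non-poisoners gives
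$$\mathbb E\sum_j(1-X_j)F_j(W)\le K^0+18\Gamma. \tag{4}$$

A decision precedes its verdict, so it does not depend on whether the current update is sound. Poisoner $j$ is thus refused by a non-poisoner exactly when
$$F_j\big(S^1_{w_1},\dots,S^{t-1}_{w_{t-1}},S^t_{\mu_t(j)}\big)=1 .$$
Given everything before the round-$t$ matching, the laws of $\mu_t(j)$ and $w_t$ are at total variation distance $1/N$. Hence $K^1\le\mathbb E\sum_jX_jF_j(W)+1$. Together with (3), (4), $\beta\le1/2$ and $\Gamma\ge1$, this gives
$$(1-\beta)K^1\le\beta K^0+20\Gamma. \tag{5}$$

*Step 4: The truthful attack.* When verdicts arrive after the contact, a conversation does not depend on whether the updates are sound. The records of a poisoner $j$ are then the same function of its partners' descriptors as if it had sent sound updates. Thus $K^1=\mathbb E\sum_jX_jF_j(V_j^t)$.

Apply Lemma 2 with fresh $w_1,\dots,w_t$, once to the poisoners and once to the non-poisoners. With (3), the total error is $18(1-\beta)\Gamma+18\beta\Gamma+\Gamma$, so (5) holds again.

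*Step 5: Normalization.* Average (5) over the setup and the coins. The two counts become $N(1-\beta)^2r_t^0$ and $N\beta(1-\beta)r_t^1$. Dividing by $N\beta(1-\beta)^2\ge N\beta/4$ proves the theorem. ∎

In the setting of Remark 2, $F_j$ depends only on $z_t$. The maximum in Step 2 is then over $\mathcal S$ alone, and the total variation comparison of Step 3 replaces Lemma 2. The error in (5) becomes $O(\sqrt{Ntb_*})$, which gives the stated bound.

### D. Proof of Corollary 1 (Unavoidable damage)

Let $T_0$ be the minimum in the statement, and run the forged-history attack for $T_0$ rounds. It uses at most $T_0^2\le\beta N/10^5$ accomplices. Except with probability $e^{-\beta N/3}$, there are at most $2\beta N$ poisoners, and then at most $(1-\alpha)N$ clients are corrupted. For large $N$, this exceptional event and the contacts involving accomplices together contribute at most $\beta N/100$ to any expected count of refusals or admissions in one round.

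The guarantee $\rho_t\le1/2$ therefore gives $r^0_t\le9/16$. Theorem 1 then gives $r_t^1\le11/16$ for $t\le T_0$. In each such round, non-poisoners admit at least $\frac5{16}\beta(1-\beta)N\ge\frac{15}{64}\beta N$ poisoned updates in expectation. After we discard the accomplices and the exceptional event, at least $\beta N/5$ remain.

Sum over the rounds, fix the best permitted choice of poisoners and accomplices, and divide by $h\le N$. ∎

### E. Delivery lemma

We use the Chernoff bound in the following form. A sum of independent indicators is at least $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean.

**Lemma 3.** *With probability at least $1-5N^{-3}$, the following holds for every complete epoch, every file $j$, and all honest clients $u,v$ attached to $j$ in that epoch. There is a time-ordered chain of contacts from $u$ to $v$ within the epoch, all between honest clients, and each of them exchanges file $j$.*

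*Proof.*

*Step 1: No overflow.* Given the matchings and attachments, the number of qualifying files in a contact between honest clients is a sum of independent indicators with mean at most $Np^2+2Ap$. It exceeds $M$ with probability at most $2^{-L}$. There are at most $NT$ contacts, so some such contact overflows with probability at most $N^{-3}$.

*Step 2: Enough carriers.* Let $k$ be the number of honest carriers of file $j$. Since $Np\ge3L$, we have $k\ge\alpha Np/2$ except with probability $e^{-\alpha Np/8}\le N^{-4}$. Fix carrier sets for which this holds for every file.

*Step 3: Spreading.* Ignore the cap $M$, and split the epoch into three parts of $L/p$ rounds each. If $u$ is not a carrier, it misses all honest carriers in the first part with probability at most $(1-k/N)^{L/p}\le e^{-\alpha L/2}$. The same bound holds for $v$ in the third part.

In the second part, suppose that $x\ge1$ honest carriers have been reached, and put $\Psi=k/x-1$. The number $\Delta$ newly reached from them in one round satisfies $\Delta\le x$ and $\mathbb E\Delta=x(k-x)/(N-1)$. The decrease in $\Psi$ is
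$$\frac{k\Delta}{x(x+\Delta)}\ge\frac{k\Delta}{2x^2},$$
whose expectation is at least $\Psi k/(2N)$. Initially $\Psi\le k$, and $\Psi\ge1/k$ until all honest carriers are reached. By Markov's inequality, the second part fails with probability at most $k^2e^{-\alpha L/4}\le N^2(NT)^{-8}$.

There are at most $TN^3$ choices of epoch, file and endpoints. Step 3 therefore fails with total probability at most $3N^{-3}$. Adding the failure probabilities of Steps 1 and 2 proves the lemma. ∎

### F. Proof of Theorem 2 (Bounded damage under a Byzantine majority)

*Step 1: Parameters.* Since $G\ge\tau$, we have $M=O(L+L^2N/\tau^2)$. A file holds $L+1$ items, so a contact costs $O(\kappa L^2+\kappa L^3N/\tau^2)$ bits, including the vouchers shown. For large enough $C$, this is at most $b$ for some multiple of three $\tau\ge3L$ with
$$\tau=O\big(L+L^{3/2}\sqrt{\kappa N/b}\big).$$
If the resulting $G$ exceeds $N$, let each client simply refuse those who have poisoned it before. This gives $\rho_t=0$ and fewer than $G$ poisoned updates, which meets the bound. From now on assume $G\le N$. This implies $\tau\le N$ and $\varepsilon\ge1/N$.

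*Step 2: Damage.* After the first epoch, each poisoned update that a client admits makes it strike a new seat. It therefore admits at most $\tau+GL$ poisoned updates, which is the claimed bound.

*Step 3: Honest seats are rarely struck.* Some group lacks an honest issuer with probability at most $Ne^{-\alpha L}\le N^{-3}$. Suppose that every group has one and that the event of Lemma 3 holds. Call the first seat of each group with an honest issuer its *designated* seat.

There is no proof against an honest client, and no other item can take the place of its designated voucher. Every honest client therefore holds a designated voucher in every epoch $e\ge2$.

Now let $j$ be Byzantine, and let $e$ be the first epoch in which an honest client admits poison from $j$. That client posts a proof in epoch $e+1$. Each client along the chain of Lemma 3 then holds some valid proof against $j$, so the designated issuer has one by the end of epoch $e+1$. It issues no voucher for $j$ that is valid after epoch $e+2$. Hence $j$ causes at most $3\tau$ strikes on designated seats, and there are at most $3\tau N$ such strikes in total.

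*Step 4: Refusals.* Call an ordered pair $(i,j)$ of honest clients *blocked* at the start of round $t$ if $i$ would refuse $j$. The matching $\mu_t$ is independent of the past, so $\rho_t$ equals the expected fraction of blocked pairs.

On the event of Step 3, $(i,j)$ is blocked only if $i$ has struck the designated seat of $j$'s group. The number of blocked pairs is then at most
$$3\tau N\cdot\frac{2N}G\le\frac{\varepsilon\alpha^2N^2}4\le\frac\varepsilon2\,h(h-1).$$
Hence $\rho_t\le\varepsilon/2+6N^{-3}\le\varepsilon$. ∎

### G. Proof of Theorem 3 (Unverifiable witnesses)

Use the parameters (1). If $\tau>N$, refusing past poisoners already meets the claim. If $T\le(R+1)\tau$, admitting everyone meets it. We assume neither case holds. From (1) and $\tau\le N$,
$$qNR\le\varepsilon^6\tau,\qquad q\le\varepsilon,\qquad \varepsilon\ge1/N .$$
Here $M=O(L)$, a file holds $O(R^2L^2)$ items, and a client shows $O(R^3L^2)$ items. This gives the stated bandwidth.

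*Step 1: Concentration.* An *offence* of $j$ is a contact with an honest client in which $j$ sends poison or gives no valid receipt. Let $d_j^e$ count the offences of $j$ in epoch $e$. Let $n_j^e$ count the endorsements that honest witnesses issue for $j$'s contacts in that epoch.

Consider the following events in a complete epoch:

- (a) A given pair meets at most $L$ times.
- (b) There are at most $2qN$ witnesses.
- (c) The number of rounds in which $j$ has an honest partner is within $\tau/(8R)$ of $\tau h/N$.

Each fails with probability at most $2^{1-L}$, by the Chernoff and Hoeffding bounds. For (c), the mean is within $1$ of $\tau h/N$, and $\tau\ge200R^2L^2$.

Next let $Z_i$ be the ticket indicators of the epoch. Let $0\le c_i\le L$ be fixed numbers with $\sum_ic_i\le\tau$. Bernstein's inequality gives
$$\Pr\Big[\Big|\sum_ic_i(Z_i-q)\Big|>\frac{q\tau}{8R}\Big]\le2\exp\Big(-\frac{q\tau}{192R^2L}\Big)\le2e^{-L}.$$
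We apply this twice, on the event (a).

First let $c_i$ count the meetings of $i$ with $j$. These counts are independent of the tickets, so $j$ meets witnesses in at most $2q\tau$ rounds.

Second let $c_i$ count the offence-free meetings of $j$ with honest $i$. No message sent up to the end of epoch $e$ depends on honest tickets for that epoch, so we may condition on these counts. Together with (c), this gives
$$\big|n_j^e-q(\tau h/N-d_j^e)\big|\le\frac{q\tau}{4R}. \tag{6}$$

By a union bound, all these events and the event of Lemma 3 hold together with probability at least $1-N^{-2}$. Steps 2 and 3 assume that they hold.

*Step 2: A good rule.* A valid endorsement of an honest client $j$ contains $j$'s receipt, so it comes from $j$'s true partner in that round. At most $2q\tau$ rounds per epoch can have one. File $j$ therefore always has room, and $j$ receives all its honest endorsements.

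In each epoch $e>R+1$, consider the rule whose set $U$ consists of the honest witnesses of the window and whose threshold is
$$\theta=\lceil q(R\tau h/N-\tau/2)\rceil .$$
By (b), the numbering of witnesses does not overflow, so every client has this rule available. Summing (6) over the window shows that the rule admits every honest partner. It also refuses every client with at least $\tau$ offences in the window.

Divide the epochs after the first $R+1$ into at most $T/(R\tau)$ blocks of at most $R$ consecutive epochs. Fix a block and a Byzantine client $j$. Let $e$ be the last epoch of the block, if there is one, whose window contains fewer than $\tau$ offences of $j$. That window includes all epochs of the block up to $e-2$. Hence $j$ commits at most $3\tau$ offences in the block through epoch $e$, and the rule refuses it for the rest of the block.

Summed over all honest receivers, these rules admit at most $3NT/R\le3\varepsilon^2hT$ poisoned updates.

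*Step 3: Learning the rule.* Control traffic does not depend on the coins used to draw rules and to explore. Condition on everything except these coins. Each client's sequence of losses is then fixed, and the charges in Algorithm 3 are unbiased estimates of the losses, with values in $[0,1/\varepsilon]$.

For $K$ rules and at most $\tau$ rounds of losses in $[0,1]$, suitably tuned exponential weights has regret at most $\sqrt{\tau\ln K/2}$ [19, Theorem 2.2]. Here
$$\ln K\le2qNR\ln2+\ln(R\tau+1)\le2qNR\le2\varepsilon^6\tau .$$
After rescaling by $1/\varepsilon$, the expected regret is at most $\varepsilon^2\tau$ per client and epoch.

*Step 4: Conclusion.* Over all honest clients and all epochs after the first $R+1$, define three counts:

- $P$ is the number of poisoned updates that the drawn rules admit.
- $Q$ is the number of sound updates that the drawn rules refuse.
- $Y\le hT$ is the number of sound updates received from Byzantine senders.

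The rules of Step 2 lose at most $3\varepsilon^2hT+\varepsilon Y$. The regret adds at most $\varepsilon^2hT$. The exceptional event of Step 1 adds at most $hT/N^2\le\varepsilon^2hT$. Therefore
$$\mathbb E[P+\varepsilon Q]\le5\varepsilon^2hT+\varepsilon\,\mathbb EY .$$
It follows that $\mathbb EP\le4\varepsilon hT$ and $\mathbb EQ\le\mathbb EY+5\varepsilon hT$.

Exploration, witness duty and the first $R+1$ epochs only add admissions. They add at most $(\varepsilon+q)hT+(R+1)\tau h$ poisoned ones in expectation. Thus $D\le6\varepsilon T+(R+1)\tau$, which is the first claim.

Finally, the number of sound updates admitted is at least the number received from honest senders, plus $Y-Q$. Its expectation is at least
$$\frac{h(h-1)}{N-1}\,T-5\varepsilon hT .$$
Dividing by $h$ gives the second claim. ∎
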